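# Sharp Level Error of Invariant Tests of Fit for Normality of Autoregression

Claude

*Autonomous unpublished manuscript*

A stationary causal $AR(p)$ model of fixed order is fitted by least squares with an intercept, and a normality test designed for an i.i.d. sample is applied to the $n$ residuals. The test is arbitrary, provided it is invariant under permutations, shifts and changes of scale. For Gaussian innovations we find the leading term of the resulting change in level, uniformly over such tests. The largest possible change is asymptotically $p\sqrt{3/\pi}\,n^{-3/2}$, whatever the autoregression coefficients. For the Kolmogorov and $\omega^2$ tests it is $o(n^{-3/2})$. All these tests also keep their asymptotic power under local mixture alternatives, if the contaminating law has mean zero, finite variance and a density satisfying a mild condition.

AMS **2020 Subject Classification:** Primary 62M10; secondary 62G10, 62G30, 62E20.

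## 1. Introduction

The innovations of an autoregression are not observed, so their normality is usually checked by treating the residuals as an independent sample. In this paper we determine how large an error this practice can cause.

The question has been studied statistic by statistic, by comparing limit laws. For the residual empirical process see [2], [3], [4], [5]. Tests based on sample moments are covered in [5], and the Bickel–Rosenblatt statistic, under restrictions on the bandwidth, in [6]. Distortions of the level caused by i.i.d. tables in linear regression are discussed in [7].

Boldin [1] considered the Kolmogorov and omega-square tests of normality under local mixture alternatives. He obtained the same limits for the residuals as for an independent sample, and singled out this coincidence as remarkable. It suggests the following question. Can *any* invariant test tell the residuals from an independent sample, and by how much?

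We answer it for least squares residuals in a stationary model of fixed order. Under normality, the total variation distance between the laws of the ordered studentized residuals and of an ordered studentized normal sample is asymptotically $p\sqrt{3/\pi}\,n^{-3/2}$. To this order, the whole difference is carried by the sample kurtosis. Under local mixtures satisfying Conditions (i) and (ii) below, the corresponding distance tends to zero. We know of no published bound of either kind that holds for all invariant tests at once.

The proofs use three known ideas. The density of an estimator can be expressed through the density of its estimating function at zero; see [8]. An average over permutations can be controlled by its second moment and an orthogonal expansion; see [9] for permuted independent variables. Kurtosis enters the permutation variance of a serial correlation, as in [10].

Section 2 describes the model and the tests, Section 3 states the results, and Section 4 contains the proofs.

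## 2. The model and the test statistics

Let $v_{1-p},\dots,v_n$ be observations of the stationary solution of
$$
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}
$$
The innovations $\varepsilon_t$ are i.i.d. with distribution function (d.f.) $G$, mean zero and finite positive variance. The order $p\ge1$ and the unknown parameters $\nu$ and $\beta=(\beta_1,\dots,\beta_p)^T$ are fixed. All roots of $\lambda^p-\beta_1\lambda^{p-1}-\dots-\beta_p$ lie in the open unit disc. With $\Phi$ and $\varphi$ the standard normal d.f. and density, the hypothesis is
$$
H_0:\quad G(x)=\Phi(x/\sigma_0)\ \text{ for some }\sigma_0>0 .
$$

Let $(\hat\nu,\hat\beta)$ be the least squares estimator from equations (1) with $t=1,\dots,n$. Let $\hat\varepsilon\in\mathbb R^n$ be the vector of its residuals, and put $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$.

Call a Borel function $\Psi$ on $\mathbb R^n$ *invariant* if it is symmetric in its arguments and $\Psi(a\mathbf 1+cy)=\Psi(y)$ for all $a\in\mathbb R$, $c>0$. Here $\mathbf 1=(1,\dots,1)^T$. An *invariant test* is an invariant function with values in $[0,1]$, interpreted as the probability of rejection. The Shapiro–Wilk, Anderson–Darling and Jarque–Bera tests are invariant. So is every test based on a histogram, a kernel estimate or the spacings of the studentized sample.

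For $y\in\mathbb R^n$ with mean $\bar y$ put
$$
s^2(y)=n^{-1}\sum_{j=1}^n(y_j-\bar y)^2,\qquad \kappa(y)=\frac{n^{-1}\sum_{j=1}^n(y_j-\bar y)^4}{s^4(y)} .
$$
The Kolmogorov and omega-square statistics with estimated parameters are $D_n=\sup_t|u_n(t)|$ and $\omega_n^2=\int_0^1u_n^2(t)\,dt$, where
$$
u_n(t)=n^{-1/2}\sum_{j=1}^n\Big[I\big(\varepsilon_j-\bar\varepsilon\le s(\varepsilon)\Phi^{-1}(t)\big)-t\Big].
$$
The same statistics computed from $\hat\varepsilon$ are denoted by $\hat D_n$ and $\hat\omega_n^2$.

We need two classical facts under $H_0$; see [11], [12]. First, the normalized kurtosis
$$
Z_n=(n/24)^{1/2}\big(\kappa(\varepsilon)-\mathsf E\kappa(\varepsilon)\big)
$$
is asymptotically $N(0,1)$, and $\mathsf EZ_n^2\to1$. Second, $u_n$ and $Z_n$ are asymptotically normalized sums of i.i.d. terms, and $(u_n,Z_n)$ converges weakly in $D[0,1]\times\mathbb R$ to a centered jointly Gaussian pair $(u,Z)$. The laws of $\sup|u|$ and $\int u^2$ are continuous.

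## 3. Statement of the problem and main results

Our aim is to describe
$$
\Delta_n(\Psi)=\mathsf E\Psi(\hat\varepsilon)-\mathsf E\Psi(\varepsilon),\qquad d_n=\sup_\Psi|\Delta_n(\Psi)|,
$$
where the supremum is over all invariant tests. Thus $d_n$ is the total variation distance between the laws of the ordered studentized versions of $\hat\varepsilon$ and $\varepsilon$.

**Theorem 1.** *Let $H_0$ hold. There are constants $C,q$, depending only on $p$ and $\beta$, such that for all large $n$ and all invariant tests $\Psi$*
$$
\Big|\Delta_n(\Psi)-\frac p{2n}\operatorname{cov}\big(\Psi(\varepsilon),\kappa(\varepsilon)\big)\Big|\le\frac{C\ln^qn}{n^2}.
$$

**Corollary 1.** *Under $H_0$,*
$$
n^{3/2}d_n\to p\sqrt{3/\pi},\qquad n\to\infty .
$$
*For fixed $\alpha\in(0,1)$, the supremum of $n^{3/2}|\Delta_n(\Psi)|$ over invariant tests with $\mathsf E\Psi(\varepsilon)=\alpha$ tends to $\sqrt6\,p\,\varphi(\Phi^{-1}(\alpha))$. The test that rejects for large kurtosis attains this limit.*

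For $\alpha=0.05$ the leading term of the worst error is about $0.25\,p\,n^{-3/2}$. For the two tests studied in [1], the term of order $n^{-3/2}$ vanishes.

**Corollary 2.** *Under $H_0$,*
$$
\sup_\lambda\big|\mathsf P(\hat D_n\le\lambda)-\mathsf P(D_n\le\lambda)\big|+\sup_\lambda\big|\mathsf P(\hat\omega^2_n\le\lambda)-\mathsf P(\omega^2_n\le\lambda)\big|=o(n^{-3/2}).
$$

We turn to the local alternatives of [1]:
$$
H_{1n}:\quad G(x)=(1-n^{-1/2})\Phi(x/\sigma_0)+n^{-1/2}H(x), \tag{2}
$$
where $H$ is a fixed d.f.

**Condition (i).** $\int x\,dH(x)=0$ and $\int x^2\,dH(x)<\infty$.

**Condition (ii).** $H$ has a density $f$. Either $f$ is absolutely continuous with $\int|f'|<\infty$, or $\int f^2(x)/\varphi(x/\sigma_0)\,dx<\infty$.

Condition (ii) differs from the Lipschitz condition of [1]. It covers every Lipschitz density with monotone tails, and every bounded density with compact support. Contiguity to $H_0$ is not assumed.

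**Theorem 2.** *Let $H_{1n}$ and Conditions (i), (ii) hold. Then $d_n\to0$. In particular, if a sequence of invariant tests has a limiting power on the innovations, it has the same limiting power on the residuals.*

Three examples show that these results need more than closeness of $\hat\varepsilon$ to $\varepsilon$.

1. Consider Gaussian regression on an intercept and one fixed nonconstant regressor. There $d_n=1$ for all $n\ge3$. Some permutation of the centered residuals is orthogonal to the regressor, and for a normal sample this event has probability zero.

2. Least squares cannot be replaced by an arbitrary $n^{1/2}$-consistent estimator. A basic least absolute deviations solution leaves $p+1$ zero residuals, whereas a normal sample has no ties.

3. If $H$ has an atom, $p=1$ and $\beta\ne0$, then $d_n\to1$. Indeed, with probability tending to one, three innovations coincide and $\varepsilon_{n-1},\varepsilon_n$ come from the normal component. In the latter case each difference $\hat\varepsilon_r-\hat\varepsilon_t$, $r<t<n$, is affine in $\varepsilon_n$ with an almost surely nonzero slope. Hence no three residuals coincide.

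## 4. Proofs

By invariance we take $\nu=0$ and $\sigma_0=1$. Throughout, $n$ is large and $L=\ln n$. Positive constants $C,c$ may change from line to line. The symbol $\tilde O(a_n)$ means $O(a_nL^q)$ for some fixed $q$. All bounds are uniform in $\Psi$.

For a stable coefficient vector $b$, let $\gamma_k(b)$ be the moving average coefficients of the corresponding autoregression, with $\gamma_k=0$ for $k<0$. Put $K_{ij}(b)=\sum_k\gamma_{k-i}(b)\gamma_{k-j}(b)$ for $1\le i,j\le p$. The matrix $K=K(\beta)$ is positive definite, and $\varphi_K$ denotes the $N(0,K)$ density.

### 4.1. The joint density of the residuals and the estimator

Take $h\in\mathbb R^p$, $e\in\mathbb R^n$, $z\in\mathbb R^p$, and put $b=\beta+n^{-1/2}h$. Generate a path by
$$
v_t=b^Tx_t+e_t,\qquad x_t=(v_{t-1},\dots,v_{t-p})^T,\qquad x_1=z .
$$
Let $X$ be the matrix with rows $x_1^T,\dots,x_n^T$, and let $\bar x$ be the mean of the $x_t$. With $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$, define the following functions of $(h,e,z)$:
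$$
T=n^{-1/2}X^T\Pi e,\qquad \hat K=n^{-1}X^T\Pi X .
$$
Let $\Theta$ be the companion matrix of $b$, with eigenvalues $\lambda_j$. Then $T=T_0+Mz$, where $T_0$ does not depend on $z$ and $M=n^{-1/2}\sum_t(\Pi e)_t\Theta^{t-1}$. Consequently
$$
\det M=n^{-p/2}\prod_{j=1}^pl_j(e),\qquad l_j(e)=\sum_{t=1}^n(\Pi e)_t\lambda_j^{t-1}. \tag{3}
$$

For the observed path put $\hat h=n^{1/2}(\hat\beta-\beta)$ and $\tilde e_t=v_t-\hat\beta^Tx_t$. Then $\hat\varepsilon=\Pi\tilde e$, so $\Psi(\hat\varepsilon)=\Psi(\tilde e)$. The normal equations read $T(\hat h,\tilde e,z)=0$.

**Lemma 1.** *The map $(\varepsilon,z)\mapsto(e,h)=(\tilde e,\hat h)$ is a diffeomorphism between open sets of full measure in $\mathbb R^{n+p}$. Its inverse is $z=-M^{-1}T_0$, $\varepsilon=e+n^{-1/2}Xh$, and*
$$
d\varepsilon\,dz=\det\hat K\,|\det M|^{-1}\,de\,dh .
$$

*Proof.* The two maps are rational, and they are mutually inverse where $\det\hat K\det M\ne0$. These open sets have full measure as soon as they are nonempty.

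Take $h=0$ and a generic $e$. Then $\det M\neq0$ by (3). If $\hat K$ were singular for some $z$, then $a^Tx_t$ would be constant in $t$ for some $a\ne0$. Hence $\sum_ja_je_{t-j}$ would be constant for $p<t\le n$, which fails for generic $e$.

For the Jacobian, regard $h$ as a free variable and consider the changes
$$
(e,T,h)\to(e,z,h)\to(\varepsilon,z,h)\to(\varepsilon,z,T).
$$
The first has absolute Jacobian $|\det M|^{-1}$. The second is triangular with Jacobian one. The third has absolute Jacobian $\det\hat K$, because $T=\hat K(\hat h-h)$ for a fixed path. The composition preserves $T$, so its restriction to $T=0$ has the same Jacobian. ∎

From now on $|h|\le L$. Let $e$ be a random vector with a density, and let $z\sim N(0,K)$ be independent of it. For a function $U(e,z)$ put
$$
F[U](y)=\mathsf E\,\frac{U(e,z_y)\,\varphi_K(z_y)}{|\det M|},\qquad z_y=M^{-1}(y-T_0).
$$
This is a density of the signed measure $\mathsf E[U;\,T\in dy]$. Its Fourier transform is $\mathsf E\,U\exp(is^TT)$.

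Expand $|\varepsilon|^2=|e+n^{-1/2}Xh|^2$ on the set $T=0$. Under $H_0$, Lemma 1 then gives
$$
\mathsf E[\Psi(\hat\varepsilon);\,|\hat h|\le L]=\int_{|h|\le L}F[\Psi W](0)\,dh, \tag{4}
$$
where $e\sim N(0,I)$, $\Psi=\Psi(e)$ on the right, and
$$
W=\det\hat K\cdot\exp\Big\{-\tfrac12h^T\hat Kh-n^{1/2}\bar e\,\bar x^Th-\tfrac12(\bar x^Th)^2\Big\}.
$$

### 4.2. Quadratic forms

Put $w=(K^{-1/2}z,e)$, with coordinates indexed by $1-p,\dots,n$. Vectors and matrices of order $n$ are bordered by zeros when necessary.

Call a matrix $R$ *regular with symbol* $(a_k)$ if, for some fixed $\rho<1$,
$$
|a_k|\le C\rho^{|k|},\qquad |R_{tr}-a_{t-r}|\le C\big(n^{-1}+\rho^{t+r}+\rho^{2n-t-r}\big).
$$
A regular matrix has bounded absolute row and column sums, and $\sum_t|R_{tt}-a_0|\le C$. Summing geometric series shows that a product of regular matrices is regular, with a larger $\rho<1$. Its symbol is the convolution of the symbols.

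The matrix $\Pi$ is regular. So is the map from $w$ to the $j$th column of $X$, with symbol $\gamma_{k-j}(b)$. Therefore
$$
s^TT=\tfrac12n^{-1/2}w^TR_sw,\qquad \hat K_{ij}=\tfrac12n^{-1}w^TR^{ij}w,
$$
where $R_s/|s|$ and $R^{ij}$ are symmetric and regular. The symbol of $R_s$ is $\sum_js_j\gamma_{|k|-j}(b)$. It follows that
$$
\operatorname{tr}R_s=O(|s|),\qquad \operatorname{tr}R_s^2=2n\,s^TK(b)s+O(|s|^2),\qquad \operatorname{tr}R^{ij}=2nK_{ij}(b)+O(1). \tag{5}
$$
Here $K(b)=K+\tilde O(n^{-1/2})$. The first two relations also hold for the $e$-block of $R_s$ and for $\Pi R_s\Pi$. Since $x_t$ does not depend on $e_t$, every diagonal entry of $\Pi R_s\Pi$ is $O(|s|/n)$.

For standard normal $w$ and real symmetric $R$, the Hanson–Wright inequality [13] states that
$$
\mathsf P(|w^TRw-\operatorname{tr}R|>x)\le2\exp\{-c\min(x^2/\operatorname{tr}R^2,\ x/\|R\|)\}.
$$
Apply it to $T$ and $\hat K$ at $h=0$, where $\hat h=\hat K^{-1}T$. Under $H_0$ this gives
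$$
\mathsf P(|\hat h|>L)\le C\exp(-cL^2). \tag{6}
$$

Call a real symmetric matrix $J$ of order $n$ *spread* if $\|J\|\le C|s|n^{-1/2}$ and $\operatorname{tr}J^2\ge c|s|^2$. Let $P$ be a real quadratic polynomial with a spread Hessian. Let $e$ be Gaussian on an affine subspace of codimension $o(n)$, with variance at least $1/2$ in each direction of that subspace. Then
$$
|\mathsf E\exp(iP(e))|\le\chi_n(s):=(1+c|s|^2/n)^{-cn}. \tag{7}
$$
Indeed, $J$ has at least $cn$ eigenvalues of modulus at least $c|s|n^{-1/2}$. By interlacing, the same holds for its compression to the subspace. Now diagonalize, and use $|\mathsf E\exp\{i(a\zeta^2/2+a'\zeta)\}|\le(1+a^2)^{-1/4}$ for $\zeta\sim N(0,1)$. We also note that
$$
\int_{|s|>N}\chi_n(s)\,ds\le C\exp(-cN^2)+C\exp(-cn),\qquad N\ge0 .
$$

Let $J_s$ be the $e$-block of $n^{-1/2}R_s$. It is spread by (5). Let $\pi$ be a uniform random permutation, and let $J_s^\pi$ be $J_s$ with rows and columns permuted by $\pi$.

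By the bounds on row sums and on the trace, $\operatorname{tr}J_sJ_s^\pi$ has mean $O(|s|^2/n)$ and changes by $O(|s|^2/n)$ under a transposition. A function of $\pi$ that changes by at most $a$ under transpositions deviates from its mean by more than $x$ with probability at most $2\exp(-cx^2/(na^2))$; see [14]. Hence
$$
|s|^{-2}\operatorname{tr}J_sJ_s^\pi\xrightarrow{\mathsf P}0,\qquad \mathsf P(J_s-J_s^\pi\text{ is not spread})\le C\exp(-cn), \tag{8}
$$
uniformly in $s\neq0$ and $h$.

Finally, we move $\det\hat K$ into the exponent. Let $d\Lambda$ be the uniform probability measure on complex $p\times p$ matrices with all $|\Lambda_{ij}|=1$, and put $\langle\Lambda,S\rangle=\sum\Lambda_{ij}S_{ij}$. Expanding the exponential gives, for every matrix $S$,
$$
\det S=\int\exp\langle\Lambda,S\rangle\,\det\bar\Lambda\;d\Lambda. \tag{9}
$$
Thus $W\exp(is^TT)=\int\exp(Q)\det\bar\Lambda\,d\Lambda$, where
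$$
Q=\tfrac12w^TAw,\qquad A=in^{-1/2}R_s+n^{-1}R'+V. \tag{10}
$$
Here $R'/L^2$ is regular and $\|\operatorname{Im}R'\|\le C$. The term $n^{1/2}\bar e\,\bar x^Th$ contributes $V=\mathbf 1a^T+a\mathbf 1^T$, where the vector $a$ has entries $\tilde O(n^{-3/2})$. In particular $\Pi V\Pi=0$.

For $|s|\le L$, the absolute row sums of $A$ are $\tilde O(n^{-1/2})$. The series for $\ln\det(I-A)$ and (5) give
$$
\mathsf E\exp Q=\det(I-A)^{-1/2}=\exp\Big\{\langle\Lambda,K\rangle-\tfrac12h^TKh-\tfrac12s^TKs+\tilde O(n^{-1/2})\Big\}. \tag{11}
$$
In the same way $\mathsf E\exp(2\operatorname{Re}Q)\le C$. This last bound holds for all $s$, since $\operatorname{Re}Q$ does not involve $s$.

### 4.3. Fourier inversion

Write $\mathcal S$ for the operator that averages a function of $e$ over all permutations of the coordinates.

**Lemma 2.** *Let $\Psi$ be symmetric and $|\Psi|\le1$. Assume one of the following.*

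*(a) $e\sim N(0,I)$ and $U=\Psi W$.*

*(b) $U=\Psi$, and $H$ satisfies Condition (i) and has a bounded density. The vector $e$ is a sample from (2), conditioned on the event $\mathcal E$ that at most $n^{2/3}$ coordinates are drawn from $H$ and none of these exceeds $n$ in modulus.*

*Then, uniformly in $N\ge1$ and $|h|\le L$,*
$$
F[U](0)=(2\pi)^{-p}\int_{|s|\le N}\mathsf E\,U\exp(is^TT)\,ds+O\big(\exp(-cN^2)+\exp(-n^{1/2})\big).
$$

*Proof. Step 1: continuity at zero.* For $\tau>0$ split $F[U]=F_1+F_2$, according to whether the event $\mathcal D=\{\min_j|l_j(e)|\ge\tau\}$ occurs or not.

In case (a) we have $|\bar e|+|\bar x|\le Cn^{-1/2}|w|$ and $\|\hat K\|\le C|w|^2/n$, so
$$
W+|\nabla_zW|\le C\exp(n^{-1/3}|w|^2). \tag{12}
$$
Thus the Lipschitz constant of $U\varphi_K$ in $z$ is at most $C\exp(n^{-1/3}|e|^2)$ in case (a), and at most $C$ in case (b). Use (3) and $\|M^{-1}\|\le C|e|^{p-1}/|\det M|$. In both cases we get
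$$
|F_1(y)-F_1(0)|\le\exp(Cn^{2/3})\,\tau^{-2p}|y| .
$$

To bound $F_2$ in case (a), absorb the right side of (12) into the law of $w$. This costs a factor $\exp(Cn^{2/3})$ and leaves a centered Gaussian law with covariance $(1+o(1))I$.

In both cases, condition on $z$ and on the forms $l_j(e)$. In case (b), condition also on the positions and values of the coordinates drawn from $H$. By (7), the conditional density of $T$ is at most $\int\chi_n\le C$.

The coefficient of $e_1$ in each $l_j$ is $1+O(1/n)$, and the coordinates have bounded densities. Hence $\mathsf P(\mathcal D^c)\le C\tau$; in case (b) we also use $\mathsf P(\mathcal E)\to1$. Therefore $|F_2(y)|\le\exp(Cn^{2/3})\tau$ for almost every $y$. Fatou's lemma, applied to the nonnegative majorant of the integrand, extends this bound to every $y$.

Taking $\tau=|y|^{1/(2p+1)}$, we obtain
$$
|F[U](y)-F[U](0)|\le\exp(Cn^{2/3})\,|y|^{1/(2p+1)} .
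$$
Convolve $F[U]$ with the $N(0,\eta^2I)$ density, where $\eta=\exp(-n^{3/4})$. This yields
$$
F[U](0)=(2\pi)^{-p}\int\mathsf E\,U\exp(is^TT)\,\exp(-\eta^2|s|^2/2)\,ds+O(\exp(-n^{1/2})). \tag{13}
$$

*Step 2: large $s$.* Take $Q$ from (10) in case (a), and $Q=is^TT$ in case (b). Let $\phi(e)$ be the average of $\exp Q$ over $z$. Since $e$ is exchangeable, $\mathcal S$ is an orthogonal projection in $L^2$, and
$$
|\mathsf E\Psi\exp Q|^2=|\mathsf E\,\Psi\mathcal S\phi|^2\le\mathsf E|\mathcal S\phi|^2=\mathsf E\exp\big\{Q(e,z)+\overline{Q(\pi e,z')}\big\}. \tag{14}
$$
Here $z'$ is an independent copy of $z$.

The imaginary part of the last exponent has Hessian $J_s-J_s^\pi$ in $e$, up to a matrix of norm $O(1/n)$. For $|s|\ge1$ this Hessian is spread outside the exceptional event in (8).

In case (a), absorb the real part of the exponent into the Gaussian law. Its Hessian has norm $o(1)$, and the normalizing factor is at most $\mathsf E\exp(2\operatorname{Re}Q)\le C$. In case (b), condition on the coordinates drawn from $H$. In both cases condition on $\pi,z,z'$ and apply (7). After decreasing $c$ we get
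$$
|\mathsf E\,U\exp(is^TT)|\le C\chi_n(s)+C\exp(-cn),\qquad |s|\ge1 .
$$
Insert this in (13) for $|s|>N$. The term $\exp(-cn)\eta^{-p}$ is negligible, and the lemma follows. ∎

### 4.4. Proof of Theorem 1 and its corollaries

In this subsection $e\sim N(0,I)$. For a homogeneous polynomial $P(e)$, its Wick ordering $:\!P\!:$ is obtained by replacing each power $e_t^k$ with the monic Hermite polynomial of degree $k$ in $e_t$. This operation commutes with $\mathcal S$. For a complex symmetric matrix $B$ put
$$
[B]=\max_t\sum_r|B_{tr}|+n^{-1/2}\sum_t|B_{tt}| .
$$

**Lemma 3.** *For symmetric matrices $B_1,\dots,B_k$,*
$$
\Big\|\,\mathcal S:\!\prod_{j=1}^ke^TB_je\!:\Big\|_{L^2}\le(2k)^{4k}\prod_{j=1}^k[B_j].
$$

*Proof.* Expand the product and group the terms by the pattern of coincidences among the $2k$ indices. There are at most $(2k)^{2k}$ patterns. A pattern with $m$ distinct indices is a multigraph with $m$ vertices and $k$ edges.

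For such a pattern, $\mathcal S$ turns each Hermite monomial into an average of at least $\binom nm\ge(n/2k)^m$ orthogonal monomials. Each of them has norm at most $\sqrt{(2k)!}$. So the average has norm at most $(2k)^{2k}n^{-m/2}$.

It remains to sum the moduli of the coefficients, one connected component at a time. A component with at least two vertices contributes at most $n$ times the product of its $[B_j]$. To see this, sum along a spanning tree and bound the other edges by the largest entry. A component with one vertex contributes at most $n^{1/2}$ times that product. The total is at most $n^{m/2}\prod_j[B_j]$. ∎

**Lemma 4.** *Let $\Psi$ be invariant, with $|\Psi|\le1$ and $\mathsf E\Psi(e)=0$. Uniformly in $|s|,|h|\le L$ and $\Lambda$,*
$$
\frac{\mathsf E\Psi\exp Q}{\mathsf E\exp Q}=\frac{s^TKs}{2n}\,\mathsf E\Psi(e)\kappa(e)+\theta(s,h)+\tilde O(n^{-2}),
$$
*where $\theta=\tilde O(n^{-3/2})$ is odd in $s$ and does not depend on $\Lambda$.*

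*Proof.* Define a number $d$ and a symmetric matrix $B$ of order $n$ by
$$
\Pi(I-A)^{-1}\Pi=(1+d)(\Pi+B),\qquad \operatorname{tr}B=0 .
$$
Then $B\mathbf 1=0$. We claim that
$$
\frac{\mathsf E\Psi\exp Q}{\mathsf E\exp Q}=\sum_{k\ge1}\mathsf E\,\Psi\,\mathcal S\phi_k,\qquad \phi_k=\frac{:\!(e^TBe)^k\!:}{2^kk!}. \tag{15}
$$
For real $A$, the left side is the mean of $\Psi$ when $w\sim N(0,(I-A)^{-1})$. By shift and scale invariance, it equals the mean of $\Psi$ under $N(0,I+B)$. The density of this law with respect to $N(0,I)$ has the Hermite expansion $\sum_{k\ge0}\phi_k$, which gives (15).

For complex $B$ with $\|B\|<1/2$, the standard Gaussian identity
$$
\sum_{k\ge0}4^k\|\phi_k\|_{L^2}^2=\det(I-4B\bar B)^{-1/2} \tag{16}
$$
holds. So both sides of (15) are analytic in the complex symmetric matrix $A$ for $\|A\|<1/10$, and (15) holds for our $A$ as well.

*The size of $B$.* By (10) and $\Pi V\Pi=0$,
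$$
\Pi(I-A)^{-1}\Pi=\Pi+B_1+n^{-1}\Pi(R'-R_s^2)\Pi+B_3,\qquad B_1=in^{-1/2}\Pi R_s\Pi .
$$
The remainder $B_3$ has absolute row sums $\tilde O(n^{-1})$ and entries $\tilde O(n^{-3/2})$.

Let $a_0$ be the central coefficient of the symbol of $R'-R_s^2$. Taking traces gives $d=a_0/n+\tilde O(n^{-3/2})$. Thus subtracting $d\,\Pi$ cancels the constant part of the diagonal of $n^{-1}\Pi(R'-R_s^2)\Pi$, up to $\tilde O(n^{-3/2})$ per entry. Consequently
$$
B=B_1+B_2,\qquad [B_1]=\tilde O(n^{-1/2}),\qquad [B_2]=\tilde O(n^{-1}). \tag{17}
$$
The diagonal entries of $B_1$ are $\tilde O(n^{-3/2})$. Hence $\max_t|B_{tt}|=\tilde O(n^{-1})$ and $\sum_t|B_{tt}|=\tilde O(n^{-1/2})$. Together with (5) this gives
$$
\sum_t|B_{tt}|^2=\tilde O(n^{-3/2}),\qquad \operatorname{tr}B^2=-2s^TKs+\tilde O(n^{-1/2}),\qquad \operatorname{tr}B\bar B\le CL^2. \tag{18}
$$

*The term $k=1$.* Both the diagonal entries and the off-diagonal entries of $B$ sum to zero. So $\mathcal S\phi_1=0$.

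*The term $k=2$.* The polynomial $\mathcal S(e^TBe)^2$ is a symmetric, shift invariant quartic form. With $y=\Pi e$, it therefore equals $c_1\sum_ty_t^4+c_2|y|^4$ for some numbers $c_1,c_2$. Evaluate it at $e=(1,0,\dots,0)$ and at $e=(1,-1,0,\dots,0)$:
$$
c_1(1+O(n^{-1}))+c_2(1+O(n^{-1}))=n^{-1}\sum_tB_{tt}^2,
$$
$$
2c_1+4c_2=\frac{\sum_{t,r}(B_{tt}+B_{rr}-2B_{tr})^2}{n(n-1)}=\frac{2n\sum_tB_{tt}^2+4\operatorname{tr}B^2}{n(n-1)} .
$$
By (18), $c_1=4n^{-2}s^TKs+\tilde O(n^{-5/2})$.

Wick ordering changes $\sum y_t^4$ and $|y|^4$ only by polynomials in $|y|^2$. The length $|y|$ is independent of $(\Psi,\kappa)$, and $\mathsf E\Psi=0$. Moreover $\sum y_t^4=|y|^4\kappa/n$, $\mathsf E|y|^4=n^2-1$ and $\mathsf E\Psi\kappa=O(n^{-1/2})$. Therefore
$$
\mathsf E\,\Psi\mathcal S\phi_2=\frac{c_1}8\,\frac{n^2-1}{n}\,\mathsf E\Psi\kappa=\frac{s^TKs}{2n}\,\mathsf E\Psi\kappa+\tilde O(n^{-2}).
$$

*The term $k=3$.* Put $\theta=\frac1{48}\mathsf E\,\Psi\,\mathcal S:\!(e^TB_1e)^3\!:$. This is odd in $s$ and free of $\Lambda$. By Lemma 3 and (17), $\theta=\tilde O(n^{-3/2})$, and all terms containing $B_2$ are $\tilde O(n^{-2})$.

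*The terms $k\ge4$.* By Lemma 3, those with $k\le L^3$ contribute at most
$$
\sum_{k\ge4}\big(16L^{12}[B]\big)^k=\tilde O(n^{-2}).
$$
By (16) and (18), the others contribute at most $\sum_{k>L^3}2^{-k}\exp(CL^2)=O(n^{-2})$. ∎

*Proof of Theorem 1.* Subtract a constant from $\Psi$ so that $\mathsf E\Psi(\varepsilon)=0$. Apply (4), (6) and Lemma 2(a) with $N=L$. Then use Lemma 4 and (11), and integrate over $\Lambda$ by (9). We obtain
$$
\Delta_n(\Psi)=\frac{\det K}{(2\pi)^p}\iint_{|h|,|s|\le L}\exp\Big\{-\frac{h^TKh+s^TKs}2\Big\}\Big[\frac{s^TKs}{2n}\,\mathsf E\Psi\kappa+\theta(s,h)\Big]ds\,dh+\tilde O(n^{-2}).
$$
The weight is the joint density of two independent $N(0,K^{-1})$ vectors. The odd function $\theta$ integrates to zero. The function $s^TKs$ integrates to $p+O(\exp(-cL^2))$. ∎

*Proof of Corollaries 1 and 2.* By Theorem 1, uniformly in $\Psi$,
$$
n^{3/2}\Delta_n(\Psi)=\sqrt6\,p\,\mathsf E\Psi(\varepsilon)Z_n+o(1).
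$$
The variables $Z_n$ are uniformly integrable. The maximum of $|\mathsf E\Psi Z_n|$ over all invariant tests is $\mathsf E\max(Z_n,0)$, which tends to $(2\pi)^{-1/2}$. Under the constraint $\mathsf E\Psi=\alpha$, the extreme values of $\mathsf E\Psi Z_n$ are attained by indicators of the tails of $Z_n$. They tend to $\pm\varphi(\Phi^{-1}(\alpha))$. This proves Corollary 1.

Next, $\mathsf E[Z_n;\,D_n\le\lambda]\to\mathsf E[Z;\,\sup|u|\le\lambda]$. The convergence is uniform in $\lambda$, because the law of $\sup|u|$ is continuous. The limit is zero, since $(-u,-Z)$ has the same law as $(u,Z)$. The same argument applies to $\omega_n^2$. ∎

### 4.5. Proof of Theorem 2

Let $\mathcal I$ be the set of $t\in\{1,\dots,n\}$ for which $\varepsilon_t$ is drawn from $H$. Couple the innovations with i.i.d. $N(0,1)$ variables $\xi_t$, so that $\varepsilon_t=\xi_t$ whenever $\varepsilon_t$ comes from the normal component. Then $\mathsf E(\varepsilon_t-\xi_t)^2=O(n^{-1/2})$.

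The initial vector $z$ is the sum of a fixed nonsingular linear image of $(\varepsilon_0,\dots,\varepsilon_{1-p})$ and an independent vector. The first summand converges in total variation to its Gaussian counterpart, and the second converges weakly. Hence the law of $z$ converges to $N(0,K)$ in total variation. We may therefore assume $z\sim N(0,K)$.

The coupling and the orthogonality of martingale differences give
$$
T(h,\varepsilon,z)-T(h,\xi,z)\xrightarrow{\mathsf P}0 \tag{19}
$$
for every bounded sequence of values of $h$. For the observed path they also give $\hat K\xrightarrow{\mathsf P}K$, $\hat h=O_{\mathsf P}(1)$ and $|\bar x|+|\bar\varepsilon|=O_{\mathsf P}(n^{-1/2})$.

In Steps 1–3 we assume that $f$ is absolutely continuous with $\int|f'|<\infty$. In particular $f$ is bounded.

*Step 1: a likelihood ratio.* Put $g_{\mathcal I}(e)=\prod_{t\in\mathcal I}f(e_t)\prod_{t\notin\mathcal I}\varphi(e_t)$. We show that
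$$
\mathcal L:=\frac{g_{\mathcal I}(\tilde e)}{g_{\mathcal I}(\varepsilon)}\,\frac{\det K}{\det\hat K}\,\exp\{-\tfrac12\hat h^TK\hat h\}\xrightarrow{\mathsf P}1. \tag{20}
$$
Write $\tilde e_t=\varepsilon_t-\delta_t$, where $\delta_t=n^{-1/2}x_t^T\hat h$. The calculation leading to (4) gives
$$
\prod_{t=1}^n\frac{\varphi(\tilde e_t)}{\varphi(\varepsilon_t)}=\exp\{\tfrac12\hat h^TK\hat h+o_{\mathsf P}(1)\}.
$$
The part of this product over $\mathcal I$ tends to one, because $n^{-1/2}\sum_{\mathcal I}x_t\varepsilon_t$ and $n^{-1}\sum_{\mathcal I}|x_t|^2$ tend to zero in probability. It remains to treat $\prod_{\mathcal I}f(\tilde e_t)/f(\varepsilon_t)$.

Put $\psi=f'/f$ and write
$$
\frac{f(\tilde e_t)}{f(\varepsilon_t)}=1+\zeta_t,\qquad \zeta_t=-\delta_t\psi(\varepsilon_t)+r_t .
$$
On the event $|\hat h|\le N$, with $\tau_t=Nn^{-1/2}|x_t|$,
$$
|r_t|\le\frac1{f(\varepsilon_t)}\int_{-\tau_t}^{\tau_t}|f'(\varepsilon_t+y)-f'(\varepsilon_t)|\,dy .
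$$
Let $\Omega$ be the $L^1$ modulus of continuity of $f'$. It is bounded and tends to zero at zero. The sum of these bounds over $\mathcal I$ has expectation at most $2N\max_t\mathsf E|x_t|\Omega(\tau_t)$. This tends to zero, since $\mathsf E|x_t|^2\le C$.

The function $\psi$ is $H$-integrable and has mean zero. Write it as a bounded function of mean zero plus a function of arbitrarily small $L^1(H)$ norm. For the bounded part, $n^{-1/2}\sum_{\mathcal I}x_t\psi(\varepsilon_t)$ is a sum of martingale differences with total variance $O(n^{-1/2})$. For the other part, the sum of the moduli has arbitrarily small expectation.

Thus $\sum_{\mathcal I}\zeta_t$ and $\sum_{\mathcal I}\zeta_t^2$ tend to zero in probability. This proves (20).

*Step 2: a local limit theorem.* In the setting of Lemma 2(b), uniformly in $\Psi$ and in bounded $h$,
$$
F[\Psi](0)=\varphi_K(0)\,\mathsf E\Psi(\varepsilon)+o(1). \tag{21}
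$$
By that lemma it suffices to show that $\mathcal S\phi-\exp(-s^TKs/2)\to0$ in $L^2$, uniformly for bounded $s$ and $h$. Here $\phi$ is as in (14). By the last equality in (14), this follows from
$$
\mathsf E\exp(is^TT)\to\exp(-\tfrac12s^TKs),\qquad \mathsf E\exp\{is^T(T(h,e,z)-T(h,\pi e,z'))\}\to\exp(-s^TKs).
$$
In these two relations we may drop the conditioning on $\mathcal E$ and, by (19), take $e$ Gaussian. They then follow from the determinant formula for Gaussian quadratic forms, together with (5) and the first part of (8).

*Step 3: conclusion for absolutely continuous $f$.* Let $\tilde{\mathcal E}$ be the event that $|\mathcal I|\le n^{2/3}$ and $\max_{\mathcal I}|\tilde e_t|\le n$. Its probability tends to one. Apply Lemma 1 conditionally on $\mathcal I$. For an invariant test $\Psi$ and fixed $N$ we get
$$
\mathsf E[\Psi(\hat\varepsilon)\mathcal L;\ \tilde{\mathcal E},\ |\hat h|\le N]\le\det K\int_{|h|\le N}\exp(-\tfrac12h^TKh)\,F[\Psi](0)\,dh .
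$$
This is an inequality because $g_{\mathcal I}$ may vanish and because the factor $\mathsf P(\mathcal E)\le1$ has been dropped.

By (21), the right side is at most $\mathsf E\Psi(\varepsilon)+o(1)$. Use (20) and the tightness of $\hat h$, and let $N\to\infty$. This gives $\limsup_n\sup_\Psi\Delta_n(\Psi)\le0$. Replacing $\Psi$ by $1-\Psi$ yields $d_n\to0$.

*Step 4: the case $\int f^2/\varphi<\infty$.* Fix $\delta>0$. By truncation, mollification and a small correction of mass and mean, choose a smooth compactly supported density $f_1$ with mean zero and $\int(f-f_1)^2/\varphi\le\delta^2$.

Let $g$ and $g_1$ be the densities of the mixtures (2) built from $f$ and $f_1$. Then
$$
\int(\sqrt g-\sqrt{g_1})^2\le\int\frac{(g-g_1)^2}{g}\le\frac{2\delta^2}n .
$$
So the two laws of $(\varepsilon,z)$ are within $2\delta$ in total variation. Steps 1–3 apply to $f_1$, and therefore $\limsup_nd_n\le4\delta$. Since $\delta$ is arbitrary, the theorem is proved. ∎
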